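# Lagrangian-SDP Relaxations of Polynomial Optimization Problems with Finite Feasible Regions: Convergence Rates in the Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim, Kojima and Toh introduced a hierarchy of sparse Lagrangian-SDP relaxations of polynomial optimization problems (POPs), indexed by an order $\omega$ and a multiplier $\lambda$. We ask whether a sufficiently high order makes the relaxation converge in $\lambda$ as fast as the penalty function that it relaxes. We treat POPs with a finite feasible region and a sphere constraint in each clique.

If the constraint Jacobian has corank at most two at every feasible point, the dense hierarchy attains the worst-case rate $\lambda^{-1/(2\ell-1)}$ of the penalty function, where $\ell$ is the Łojasiewicz exponent. This fails at corank three. For forms of equal degree with no nonzero common real zero and a generic objective, we show that the exact rate at every large order is $\lambda^{-1/(2N-1)}$. Here $N$ is the order at which sums of squares exclude a nonzero real zero, and the sparse case requires a normalization condition. For quadratic constraints with dense rate $\lambda^{-1/3}$, the sparse exponent can be exponentially small in the number of variables, or arbitrarily small with a fixed number of variables, at every order.

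**Keywords.** Polynomial optimization problem, Lagrangian-SDP relaxation, Łojasiewicz exponent, sums of squares, topological degree, sparsity.

**AMS Classification.** 90C22, 90C23, 14P10.

## 1 Introduction

The Lagrangian-SDP relaxations of Arima, Kim, Kojima and Toh [1] move all constraints of a polynomial optimization problem (POP) into the objective with a single multiplier. They apply to problems of the form

$$\zeta^*=\min\{f^0(x)\mid x\in\mathbb R^n,\ f^i(x)=0\ (i\in I_k,\ k=1,\dots,m)\}.\tag{1}$$

The constraints indexed by $I_k$ involve only the variables in a clique $C^k\subset\{1,\dots,n\}$, and each monomial of $f^0$ is supported in some clique. We call the formulation *dense* if $m=1$.

For a relaxation order $\omega$, let

$$h_\omega=\sum_{k=1}^m\sum_{i\in I_k}\sum_\alpha (x^\alpha f^i)^2,$$

where $x^\alpha$ runs over the monomials in the variables of $C^k$ of degree at most $\omega-\deg f^i$. The Lagrangian-SDP bound $\eta_\omega(\lambda)$ is the sparse sum of squares (SOS) lower bound for the penalty value

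$$\pi_\omega(\lambda)=\inf_{x\in\mathbb R^n}\big(f^0(x)+\lambda h_\omega(x)\big).$$

In the terminology of [1], $\pi_\omega(\lambda)$ is the value of the corresponding Lagrangian moment cone relaxation. We have $\eta_\omega(\lambda)\le\pi_\omega(\lambda)\le\zeta^*$. Under Conditions (A) and (B) of Section 2, it is shown in [1] that $\eta_\omega(\lambda)\to\zeta^*$ as $\lambda\to\infty$ and $\omega\to\infty$. No rate is given there.

Suppose that the feasible region is finite. Then the dense Lasserre hierarchy is exact at a finite order [14], and the error that remains comes from $\lambda$. If $\ell$ is the Łojasiewicz exponent of the constraints, the penalty error $\zeta^*-\pi_\omega(\lambda)$ is of order $\lambda^{-1/(2\ell-1)}$ for the worst objective. *Does $\eta_\omega(\lambda)$ converge equally fast once $\omega$ is large enough?*

Our first aim is to find when the answer is yes. Our second is to measure the loss when it is no. Under Conditions (A) and (B), we prove the following.

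- If the Jacobian of the constraints has rank at least $n-2$ at every feasible point, the dense hierarchy has error $O(\lambda^{-1/(2\ell-1)})$ at all large orders. The singularities are otherwise arbitrary (Theorem 3.1).
- Let the constraints, apart from the spheres, be forms of degree $d\ge2$ satisfying Condition (C) of Section 4. For a generic objective and every large order, the error is exactly of order $\lambda^{-1/(2N-1)}$, where $N\ge d$ is the SOS refutation order of the forms. The penalty error is of order $\lambda^{-1/(2d-1)}$ (Theorem 4.1).
- In the dense case, $N=d$ holds for all such systems exactly in Hilbert's cases. For $n\ge3$ forms in $n$ variables with no nonzero complex zero and $n(d-1)$ even, the largest value is $N=n(d-1)/2+1$. It occurs exactly when the topological degree attains the Petrovskii–Arnold bound (Theorem 4.2). In particular, the rank $n-2$ above cannot be lowered to $n-3$.
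- There are quadratic systems with dense rate $\lambda^{-1/3}$ whose sparse exponent, at every order, is exponentially small in $n$. With a fixed number of variables, it can be arbitrarily small (Theorem 4.3).

Degree bounds for the moment-SOS hierarchy, such as those in [6], concern the dependence on $\omega$. At a fixed order, Sturm's error bound [19] gives an upper estimate in terms of the singularity degree of that particular SDP; see [16, 18] for refinements. It does not relate the rate to the Łojasiewicz exponent of the POP or say what raising the order gains.

The closest earlier work that we know is by Blekherman, Rincón, Sinn, Vinzant and Yu [5]. For sets defined by binomial inequalities, they show that pseudo-moments can violate a binomial moment inequality at every order, already in two variables. This is why Theorem 3.1 is not immediate: for fractional $\ell$, the Hölder inequality that one would apply to a measure is unavailable. We take two ideas from [5]: midpoint inequalities, which go back to Reznick's mediated sets [17], and making a moment matrix positive by letting its diagonal dominate. Other sources are credited where they are used.

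Section 2 fixes the notation and reduces the rates to estimates for linear functionals. Section 3 treats corank at most two, and Section 4 treats homogeneous constraints.

## 2 Preliminaries

### 2.1 The hierarchy and notation

We assume that (1) is feasible and satisfies the two conditions of [1].

**Condition (A)** The cliques cover $\{1,\dots,n\}$ and none contains another. For each $k<m$, the set $C^k\cap(C^{k+1}\cup\dots\cup C^m)$ lies in one of $C^{k+1},\dots,C^m$.

**Condition (B)** For each $k$, one of the $f^i$ $(i\in I_k)$ is $\beta_k-\sum_{j\in C^k}x_j^2$ with $\beta_k>0$.

Let $R^k$ be the ring of real polynomials in the variables of $C^k$. We write $R^k_s$ for its forms of degree $s$ and $R^k_{\le s}$ for its elements of degree at most $s$. The order $\omega$ is always at least $\frac12\deg f^0$ and at least the degree of every constraint.

Let $\mathcal L_\omega$ be the set of linear functionals $L$ on $\sum_kR^k_{\le2\omega}$ such that $L(1)=1$ and $L(u^2)\ge0$ for all $u\in\bigcup_kR^k_{\le\omega}$. Problem (33) of [1] reads

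$$\eta_\omega(\lambda)=\inf\{L(f^0)+\lambda L(h_\omega)\mid L\in\mathcal L_\omega\}.\tag{2}$$

Restricting $L$ to point evaluations gives $\pi_\omega(\lambda)$.

Positive constants $c,C$ may depend on the problem and on $\omega$, but not on $\lambda$ or $L$. The symbol $\asymp$ means that the ratio of the two sides stays between such constants.

### 2.2 From functionals to rates

Put $\mathcal B_\omega=\{L\in\mathcal L_\omega\mid L(h_\omega)\le1\}$.

**Lemma 2.1.** *The set $\mathcal B_\omega$ is bounded. For $a\ge1$, the following hold as $\lambda\to\infty$.*

*(i) If $L(f^0)\ge\zeta^*-CL(h_\omega)^{1/(2a)}$ on $\mathcal B_\omega$, then $\zeta^*-\eta_\omega(\lambda)=O(\lambda^{-1/(2a-1)})$.*

*(ii) Suppose that for every small $r>0$ some $L_r\in\mathcal L_\omega$ satisfies $L_r(f^0)\le\zeta^*-cr$ and $L_r(h_\omega)\le Cr^{2a}$. Then $\zeta^*-\eta_\omega(\lambda)\ge c'\lambda^{-1/(2a-1)}$.*

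*Both statements also hold with point evaluations in place of functionals and $\pi_\omega$ in place of $\eta_\omega$.*

*Proof.* Let $g$ be the sphere constraint of $C^k$. Then $2\beta_k^2+2g^2-(\sum_{j\in C^k}x_j^2)^2=(\beta_k+g)^2$. Hence, within this clique,

$$L(x^{2\alpha}x_i^2x_j^2)\le2\beta_k^2L(x^{2\alpha})+2L(h_\omega)\qquad(|\alpha|\le\omega-2).$$

We also have $2L(x_i^2)\le1+L(x_i^4)$. By induction and the Cauchy–Schwarz inequality, all moments of $L$ are at most $C(1+L(h_\omega))$ in absolute value. Thus $\mathcal B_\omega$ is bounded.

In (2), it suffices to consider those $L$ with $L(f^0)+\lambda L(h_\omega)\le\zeta^*$. They satisfy $\lambda L(h_\omega)\le C(1+L(h_\omega))$, so they lie in $\mathcal B_\omega$ for large $\lambda$. Maximizing $C\epsilon^{1/a}-\lambda\epsilon^2$ over $\epsilon\ge0$ gives (i). For (ii), take $r$ to be a small constant times $\lambda^{-1/(2a-1)}$. □

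## 3 POPs whose constraints have corank at most two

In this section, (1) is dense, $n\ge2$, and the feasible region $V$ is finite. Let $h=\sum_{i\in I_1}(f^i)^2$.

For $z\in V$, the function $r\mapsto\min_{|x-z|=r}h(x)$ is semialgebraic and positive for small $r>0$. It is therefore of exact order $r^{2\ell(z)}$ for a rational $\ell(z)\ge1$. The *Łojasiewicz exponent* of the constraints is $\ell=\max_{z\in V}\ell(z)$.

We first build a chain of ideals that stands in for the fractional powers of the distance to $V$. We then apply the functionals to this chain.

### 3.1 A general curve in an ideal of the plane

Let $\mathcal O=\mathbb R\{t,y\}$ be the ring of real analytic germs at the origin, with maximal ideal $\mathfrak m$. Suppose that finitely many $g_i\in\mathfrak m$ satisfy

$$H:=\sum_ig_i^2\ge c\,|(t,y)|^{2\ell}$$

near the origin. Define the ideal

$$\mathfrak q=\{g\in\mathcal O\mid g^2\le CH\text{ near the origin for some }C\}.$$

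It contains the $g_i$ and $\mathfrak m^{\lceil\ell\rceil}$.

We use complex Puiseux series in $t$, with order $\operatorname{ord}$. For a series $\gamma$ of positive order, write $g(\gamma)=g(t,\gamma)$ and $\operatorname{ord}\mathfrak q(\gamma)=\min_{g\in\mathfrak q}\operatorname{ord}g(\gamma)$. We call $\gamma$ a *real arc* if it converges and is real either for $t>0$ or for $t<0$. In the latter case we take $\arg t=\pi$.

Truncations of real arcs are real arcs. Along a real arc, $\operatorname{ord}\mathfrak q(\gamma)=\frac12\operatorname{ord}H(\gamma)$. This gives two facts.

- (R1) If $\gamma$ is a real arc of order at least $1$, then $\operatorname{ord}\mathfrak q(\gamma)\le\ell$.
- (R2) If $g\in\mathcal O\setminus\mathfrak q$, then $\operatorname{ord}g(\gamma)<\operatorname{ord}\mathfrak q(\gamma)$ for some real arc $\gamma$.

Fact (R2) follows from the curve selection lemma, since $g^2/H$ is unbounded near the origin on $\{t\ne0\}$.

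Let $A=\mathbb R\{t\}$, with fraction field $K$. Consider a monic $F\in A[y]$ with distinct roots $\xi_1,\dots,\xi_D$ of positive order, and put

$$\delta_j=\operatorname{ord}\partial_yF(\xi_j)=\sum_{k\ne j}\operatorname{ord}(\xi_j-\xi_k).$$

By Weierstrass division, $\mathcal O/(F)$ is a subring of $B=K[y]/(F)$. The algebra $B$ is a product of fields $B_i$, one for each irreducible factor of $F$.

By Puiseux's theorem, a nonzero element of $B_i$ has the same order at all roots of the $i$th factor. These orders form a group $e_i^{-1}\mathbb Z$, which contains all exponents occurring in those roots.

For $g\in B$, let $[g]\in K[y]$ be its representative of degree less than $D$:

$$[g]=\sum_{j=1}^D\frac{g(\xi_j)}{\partial_yF(\xi_j)}\cdot\frac{F}{y-\xi_j}.\tag{3}$$

Orders in $K$ are integers, so (3) shows that

$$[g]\in A[y]\quad\text{if}\quad\operatorname{ord}g(\xi_j)>\delta_j-1\ \text{ for all }j.\tag{4}$$

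Part (i) of the next lemma is a form of Bertini's theorem. We prove it in the form that we need.

**Lemma 3.1.** *After a linear change of $(t,y)$, the ideal $\mathfrak q$ contains a monic $F\in A[y]$ with distinct roots $\xi_j$ of order at least $1$ such that the following hold, with $\ell_j=\operatorname{ord}\mathfrak q(\xi_j)$ and $\rho_j=\ell_j-\delta_j$.*

*(i) $\rho_j\ge1$, and $\rho_j\ge\operatorname{ord}(\xi_j-\xi_k)$ for $k\ne j$.*

*(ii) If $g\in\mathcal O$ and $\operatorname{ord}g(\xi_j)\ge\ell_j$ for all $j$, then $g\in\mathfrak q$.*

*(iii) $\ell_j\le\ell$ for all $j$.*

*Proof.* Let $D$ be the least multiplicity at the origin of an element of $\mathfrak q$. After a linear change of coordinates, Weierstrass preparation and division give generators $F_0,\dots,F_r\in A[y]$ of $\mathfrak q$. Here $F_0$ is monic of degree $D$ and the others have smaller degree.

Let $k_0\subset\mathbb C$ be a countable algebraically closed field containing all their Taylor coefficients. Choose real numbers $c_1,\dots,c_r$ that are algebraically independent over $k_0$, and set

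$$F=F_0+c_1F_1+\dots+c_rF_r.$$

This polynomial is monic of degree $D$ and has multiplicity $D$. Its roots therefore have order at least $1$.

(i) Fix a root $\xi_j$. If all its coefficients lay in $k_0$, every $F_a$ would vanish at $\xi_j$. This is impossible because $t^{\lceil\ell\rceil}\in\mathfrak q$. Hence

$$\xi_j=\bar\xi_j+\tau t^\rho+\text{higher terms},$$

where $\tau$ is the first coefficient outside $k_0$ and $\rho\ge1$.

Let $T$ be an indeterminate, and let $\mu$ be the least order of the series $F_a(\bar\xi_j+Tt^\rho)$, $0\le a\le r$. Let $P_a\in k_0[T]$ be the coefficient of $t^\mu$ in the $a$th series. Then $P=P_0+\sum_{a\ge1}c_aP_a$ is nonzero and $P(\tau)=0$.

Since $\tau$ is transcendental over $k_0$, some $P_a$ with $a\ge1$ is nonzero, and $P_a(\tau)\ne0$. Consequently $\mu=\ell_j$, and

$$\operatorname{ord}\mathfrak q(\bar\xi_j)\ge\ell_j,\qquad\operatorname{ord}\mathfrak q(\gamma)=\ell_j\ \text{ if }\operatorname{ord}(\gamma-\xi_j)>\rho.\tag{5}$$

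Extend the derivation $\partial=\partial/\partial c_a$ of $k_0(c_1,\dots,c_r)$ to $\mathbb C$. Applying it to $P(\tau)=0$ gives $P_a(\tau)+P'(\tau)\,\partial\tau=0$. Thus $\tau$ is a simple root of $P$.

Now use $F(\bar\xi_j+Tt^\rho)=\prod_k(\bar\xi_j+Tt^\rho-\xi_k)$. The multiplicity of $\tau$ in $P$ is the number of indices $k$ with $\operatorname{ord}(\xi_j-\xi_k)>\rho$. So $k=j$ is the only such index, and the roots are distinct. The same product gives $\mu=\rho+\delta_j$. Hence $\rho=\rho_j$, which proves (i).

(ii) Dividing by $F$, we may assume $g=[g]$. Evaluate (3) along a real arc $\gamma$. The $j$th term has order at least $\operatorname{ord}F(\gamma)\ge\operatorname{ord}\mathfrak q(\gamma)$ whenever

$$\operatorname{ord}(\gamma-\xi_j)\le\operatorname{ord}g(\xi_j)-\delta_j.\tag{6}$$

If (6) fails, then $\operatorname{ord}(\gamma-\xi_j)>\rho_j$. By (i) and (5), the term then has order $\operatorname{ord}g(\xi_j)\ge\ell_j=\operatorname{ord}\mathfrak q(\gamma)$. Hence $g\in\mathfrak q$ by (R2).

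(iii) The numbers $\ell_j,\delta_j,\rho_j$ are constant on the roots of the $i$th factor of $F$ and lie in $e_i^{-1}\mathbb Z$. Choose $g\in B$ with order $\ell_j-1/e_i$ in $B_i$ and with all other components zero. By (4), $[g]\in A[y]$. By the definition of $\ell_j$, $[g]\notin\mathfrak q$.

Take the real arc $\gamma$ supplied by (R2). Then (6) fails for some root $\xi_j$ of the $i$th factor, so $\operatorname{ord}(\gamma-\xi_j)>\rho_j-1/e_i$. All exponents of $\bar\xi_j$ are at most $\rho_j-1/e_i$. Hence $\bar\xi_j$ is a truncation of $\gamma$ and is a real arc. Now (5) and (R1) give $\ell_j\le\ell$. □

### 3.2 A chain of ideals from $\mathfrak m$ to $\mathfrak q$

**Lemma 3.2.** *There are a positive integer $Q$ with $Q\ell\in\mathbb Z$ and ideals $J_s\subset\mathcal O$, indexed by $s\in\mathcal S=[0,\ell]\cap Q^{-1}\mathbb Z$, such that $J_0=\mathcal O$, $J_1\supset\mathfrak m$ and $J_\ell\subset\mathfrak q$. For $0<s<\ell$, the ideal $J_s$ is generated by elements $g$ that either lie in $\mathfrak q$ or satisfy*

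$$g^2\in\sum_{(a,b)\in\mathcal P_s}J_aJ_b,\qquad\mathcal P_s=\{(a,b)\in\mathcal S^2\mid a<b,\ a+b\ge2s\}.\tag{7}$$

*Proof.* Take $F$ from Lemma 3.1. Let $Q$ be a common multiple of the $e_i$ and the denominator of $\ell$. With an indeterminate $T$, define

$$w_j(g)=\operatorname{ord}g(\xi_j+Tt^{\ell-\delta_j}),\qquad w=\min_jw_j,\qquad J_s=\{g\in\mathcal O\mid w(g)\ge s\}.$$

We have $\ell-\delta_j\ge\rho_j\ge1$. By Lemma 3.1(i), each valuation $w_j$ therefore satisfies

$$w_j(t)=1,\qquad w_j(y)\ge1,\qquad w_j(F)=\ell.$$

In particular $J_1\supset\mathfrak m$. Setting $T=0$ shows that $w_j(g)\le\operatorname{ord}g(\xi_j)$. So $J_\ell\subset\mathfrak q$ by Lemma 3.1(ii) and (iii).

Next, $w_j(F/(y-\xi_j))=\delta_j$, and $w_k(F/(y-\xi_j))\ge\ell-\rho_j\ge\delta_j$ for $k\ne j$. From (3), (4) and $\delta_j\le\ell-1$, we obtain for $g\in B$

$$w([g])=\min_j\operatorname{ord}g(\xi_j),\qquad[g]\in\mathcal O\ \text{ if this minimum exceeds }\ell-2.\tag{8}$$

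Finally, let $\ell/2<s<\ell$. Suppose that $g\in J_s$, $u\in J_a$, $v\in J_b$, $a+b=2s$ and $g^2=uv+Fg'$. Since $w(Fg')=\ell+w(g')$, we have $g'\in J_{2s-\ell}$. Hence

$$g^2\in J_aJ_b+J_{2s-\ell}J_\ell.\tag{9}$$

We distinguish three cases.

*Case $0<s\le\ell/2$.* Every $g\in J_s$ satisfies $g^2\in J_0J_{2s}$.

*Case $\ell/2<s\le\ell-1$.* Put $a=\lceil2s-\ell\rceil$ and $b=2s-a$. Then $a<s$ and $\ell-1<b\le\ell$. For $g\in J_s$, take $u=t^a$ and $v=[g^2/t^a]$. By (8), $v\in J_b$, so (9) applies.

*Case $\max\{\ell/2,\ell-1\}<s<\ell$.* By (8), $J_s$ is generated by $F\in\mathfrak q$ and the elements $[g]$, where $g$ lies in a single component $B_i$ and has order $s'\ge s$ there. Let $\xi_j$ be a root of the $i$th factor. If $s'\ge\ell_j$, then $[g]\in\mathfrak q$ by Lemma 3.1(ii).

Otherwise $b:=s'+1/e_i\le\ell_j\le\ell$, while $a:=s'-1/e_i$ is nonnegative and exceeds $\ell-2$. Choose $\varpi\in B_i$ of order $1/e_i$. By (8), $u=[g/\varpi]\in J_a$ and $v=[g\varpi]\in J_b$. Applying (9) to $[g]$, with $s'$ in place of $s$, gives (7). □

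### 3.3 The rate of the dense hierarchy

For $L\in\mathcal B_\omega$, write $\|g\|=L(g^2)^{1/2}$. Let $\epsilon\in(0,1]$ be any number with $\epsilon^2\ge L(h_\omega)$. We write $X\lesssim Y$ if, for each sufficiently large $\omega$, some $C$ satisfies $X\le CY$ for all such $L$ and $\epsilon$.

Let $\mathcal I$ be the ideal generated by the constraints, and let $\mathfrak a$ be the ideal of all polynomials vanishing on $V$.

**Lemma 3.3.** *For all polynomials $u$ and $g$, we have $\|ug\|\lesssim\|g\|+\epsilon$. Moreover, there is an integer $M\ge1$ such that $\|g\|\lesssim\epsilon$ for each $g\in\mathcal I+\mathfrak a^M$, and $|L(g)|\lesssim\epsilon^2$ for each $g\in\mathfrak a^{2M}$.*

*Proof.* By the definition of $h_\omega$, we have $\|g\|\lesssim\epsilon$ for $g\in\mathcal I$. Let $f^1=\beta_1-|x|^2$ be the sphere constraint. Then

$$\sum_i\|x_ig\|^2=\beta_1\|g\|^2-L(g\cdot gf^1)\lesssim(\|g\|+\epsilon)^2.$$

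The first assertion follows by induction on $\deg u$.

For each generator $g$ of $\mathfrak a$, the real Nullstellensatz [7] gives $g^{2e}+\sigma=uh$ with $\sigma$ an SOS. Hence $\|g^e\|^2\le\sum_i\|uf^i\|\,\|f^i\|\lesssim\epsilon^2$. These powers $g^e$ generate an ideal containing some $\mathfrak a^M$, which gives the second assertion. The third follows from the Cauchy–Schwarz inequality. □

**Theorem 3.1.** *Let (1) be dense, with $n\ge2$, a nonempty finite feasible region and Condition (B). Suppose that the Jacobian of the constraints has rank at least $n-2$ at every feasible point. Then, for every $f^0$ and every sufficiently large $\omega$,*

$$\zeta^*-\eta_\omega(\lambda)=O(\lambda^{-1/(2\ell-1)}).$$

*For a suitable quadratic $f^0$ and all large $\omega$,*

$$\zeta^*-\eta_\omega(\lambda)\asymp\zeta^*-\pi_\omega(\lambda)\asymp\lambda^{-1/(2\ell-1)}.$$

*Proof.* Fix $z\in V$. Choose analytic coordinates $(t,y,u_1,\dots,u_{n-2})$ centered at $z$, where the $u_j$ are constraints with independent gradients. Let $g_i(t,y)$ be the restriction of $f^i$ to $u=0$. These germs satisfy the assumptions of Section 3.1.

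For $g\in\mathcal O$, choose a polynomial $\tilde g$ that agrees with $g$ at $z$, and with $0$ at the other points of $V$, modulo terms of order at least $2M$. The map $g\mapsto\tilde g$ preserves sums and products modulo $\mathfrak a^{2M}$. By Lemma 3.3, an identity $g^2+\sigma=\sum_jv_jv_j'$ in $\mathcal O$, with $\sigma$ an SOS, yields

$$\|\tilde g\|^2\lesssim\epsilon^2+\sum_j\|\tilde v_j\|\,\|\tilde v_j'\|.\tag{10}$$

For an ideal $J\subset\mathcal O$, put $\Gamma(J)=\epsilon+\sum\|\tilde g\|$, summing over a finite set of generators. By Lemma 3.3, $\|\tilde g\|\lesssim\Gamma(J)$ for each $g\in J$. The choice of generators therefore affects only constants.

Since $\tilde g_i\in\mathcal I+\mathfrak a^{2M}$, we have $\|\tilde g_i\|\lesssim\epsilon$. Bochnak and Risler [8] proved that every nonnegative analytic germ in two variables is a sum of squares of analytic germs. Thus each $g\in\mathfrak q$ satisfies an identity $g^2+\sigma=C\sum_ig_i^2$, and (10) gives $\Gamma(\mathfrak q)\lesssim\epsilon$.

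Write $\Gamma_s=\Gamma(J_s)$. Lemma 3.2, (10) and $\Gamma_s\ge\epsilon$ now give, for large $\omega$,

$$\Gamma_0\le C,\qquad\Gamma_\ell\le C\epsilon,\qquad\Gamma_s^2\le C\max_{(a,b)\in\mathcal P_s}\Gamma_a\Gamma_b\quad(0<s<\ell).$$

Choose $T>1$ with $T^{1/(2Q^2)}>C$, and let

$$\Theta=\max_{s\in\mathcal S}\Gamma_s\,\epsilon^{-s/\ell}\,T^{s^2}.$$

Every $(a,b)\in\mathcal P_s$ satisfies $a^2+b^2\ge2s^2+1/(2Q^2)$. Hence, for $0<s<\ell$,

$$\big(\Gamma_s\epsilon^{-s/\ell}T^{s^2}\big)^2\le CT^{-1/(2Q^2)}\Theta^2<\Theta^2.$$

The maximum is therefore attained at $s=0$ or $s=\ell$, and $\Theta\le CT^{\ell^2}$. Taking $s=1$ gives $\|\tilde t\|+\|\tilde y\|\lesssim\epsilon^{1/\ell}$.

The ideal $\mathfrak a$ is generated by $\mathcal I$, $\mathfrak a^{2M}$ and the polynomials $\tilde t,\tilde y$ for all $z\in V$, as one checks at each point of $V$. So $\|g\|\lesssim\epsilon^{1/\ell}$ for each $g\in\mathfrak a$.

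Interpolating $\sqrt{f^0-\zeta^*}$ on $V$, write $f^0-\zeta^*=v^2+g$ with $g\in\mathfrak a$. Then

$$L(f^0)-\zeta^*\ge-\|g\|\ge-C\epsilon^{1/\ell}.$$

Let $\epsilon$ decrease to $L(h_\omega)^{1/2}$ and apply Lemma 2.1(i). This proves the upper bound.

For the second assertion, take $z\in V$ with $\ell(z)=\ell$. Choose minimizers $x(r)$ of $h$ on the spheres $|x-z|=r$ semialgebraically. Then $x(r)=z+re+o(r)$ for a unit vector $e$, and $h_\omega(x(r))=O(r^{2\ell})$. For large $C$, the objective $f^0=-e^T(x-z)+C|x-z|^2$ has $\zeta^*=0$. Lemma 2.1(ii), applied to evaluation at $x(r)$, completes the proof. □

**Remark 3.1.** The theorem covers every system in two variables with a nonempty finite real solution set. One adds the equation $\beta-x_1^2-x_2^2-x_3^2=0$ with $\beta$ large, which leaves the corank unchanged.

## 4 POPs with homogeneous constraints

### 4.1 The refutation order and the exact rate

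Let $p^i\in R^k$ $(i\in I_k)$ be forms of degree $d\ge2$, and let $P^k\subset R^k$ be the ideal that they generate. Following [1], we enforce Condition (B) with slack variables:

$$\min\Big\{f^0(x)\ \Big|\ p^i(x)=0\ (i\in I_k),\quad1-\sum_{j\in C^k}x_j^2-v_k^2=0\quad(k=1,\dots,m)\Big\}.\tag{11}$$

In the relaxation, $v_k$ is added to the $k$th clique. The symbols $n$, $C^k$ and $R^k$ refer to $x$ only. We normalize $f^0(0)=0$ and assume the following.

**Condition (C)** The origin is the only common real zero of the $p^i$. There is a quadratic form $q$ in the variables common to all cliques that is congruent modulo $P^k$, for each $k$, to a positive definite quadratic form $q_k$ on $\mathbb R^{C^k}$.

Thus $\zeta^*=0$. In the dense case, the second requirement always holds with $q=|x|^2$.

For $s\ge d$, let $\Phi_s$ be the cone of linear functionals on $\sum_kR^k_{2s}$ that, for each $k$, vanish on $P^k\cap R^k_{2s}$ and are nonnegative on squares from $R^k_s$. The *refutation order* is

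$$N=\min\{s\ge d\mid\Phi_s=\{0\}\}.$$

Evaluation at a nonzero real solution would give a nonzero element of every $\Phi_s$. So $N$ is the first order at which sums of squares exclude such a solution.

**Lemma 4.1.** *Assume Conditions (A) and (C). For $0\ne\phi\in\Phi_s$ and $0\le j\le s$, define $\phi_j(g)=\phi(q^{s-j}g)$ on $\sum_kR^k_{2j}$.*

*(i) $\phi_j$ vanishes on $P^k\cap R^k_{2j}$ and is nonnegative on squares from $R^k_j$.*

*(ii) If $i\le s$, $u\in R^k_i$ and $\phi_i(u^2)=0$, then $\phi_j(uu')=0$ for all $u'\in R^k_{2j-i}$.*

*(iii) $\phi_0(1)>0$. In particular, $\Phi_j\ne\{0\}$ for $d\le j\le s$.*

*Moreover, $N$ is finite.*

*Proof.* On $R^k$, we may replace $q$ by $q_k$. The power $q_k^{s-j}$ is a sum of squares of forms spanning $R^k_{s-j}$. This proves (i).

If $\phi_i(u^2)=0$, the same observation and the Cauchy–Schwarz inequality give $\phi(uR^k_{s-i}R^k_s)=0$. This proves (ii). Taking $u=1$ shows that $\phi_0(1)=0$ would force $\phi=0$, which proves (iii).

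For finiteness, we use the sparse Positivstellensatz [11, 13]. Under Condition (A), if each clique carries a finitely generated Archimedean quadratic module, then an element of $\sum_kR^k$ that is positive on their common feasible set lies in the sum of the modules.

Take the modules generated by $\pm p^i$ $(i\in I_k)$ and $1-q$. They are Archimedean by Condition (C), and their common feasible set is the origin. So their sum contains $\frac12-q$.

Suppose that $0\ne\phi\in\Phi_s$, with $s$ larger than all degrees in this representation. Put $\Lambda(g)=\sum_j\phi_j(g_{2j})$, where $g_{2j}$ is the homogeneous part of degree $2j$. Up to degree $2s$, $\Lambda$ vanishes on $P^k$ and on $(1-q)R^k$. It is nonnegative on squares, because the even and odd parts of a polynomial are each congruent to a form modulo $1-q$. Hence $0\le\Lambda(\frac12-q)=-\frac12\phi_0(1)$, contradicting (iii). □

**Theorem 4.1.** *Suppose that (11) satisfies Conditions (A) and (C). There is a nonzero $e\in\mathbb R^n$, depending only on the forms and cliques, with the following property. If $e^T\nabla f^0(0)\ne0$, then for every $\omega\ge\max\{N,\deg f^0\}$,*

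$$\zeta^*-\eta_\omega(\lambda)\asymp\lambda^{-1/(2N-1)},\qquad\zeta^*-\pi_\omega(\lambda)\asymp\lambda^{-1/(2d-1)}.$$

*The upper bounds need no condition on $\nabla f^0(0)$, and the lower bounds hold at every order. If $q=x_1^2$, one can choose $e$ with $e_1\ne0$.*

*Proof.* (a) *The penalty function.* We have $h_\omega\ge c|x|^{2d}$. At $x=-r\nabla f^0(0)$, with the slack equations solved exactly, we have $h_\omega=O(r^{2d})$. Lemma 2.1 gives both estimates for $\pi_\omega$.

(b) *The upper bound.* The sparse SOS cone in $\sum_kR^k_{2N}$ has nonempty interior. Since $\Phi_N=\{0\}$, the separation theorem shows that $\sum_k(P^k\cap R^k_{2N})$ meets this interior. Therefore

$$\sum_k\sum_{x^\alpha\in R^k_N}x^{2\alpha}+\sigma=\sum_ju_ju_j',$$

where $\sigma$ is a sparse SOS. Here $u_j$ and $u_j'$ are forms of degree $N$ in a common clique, and each $u_j'$ is a monomial times some $p^i$.

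Let $L\in\mathcal B_\omega$, and let $X$ be its value on the double sum. The Cauchy–Schwarz inequality gives $X\le CX^{1/2}L(h_\omega)^{1/2}$. Hence $L(x_i^{2N})\le CL(h_\omega)$.

The sequence $j\mapsto L(x_i^{2j})$ is log-convex and starts at $1$. Thus $L(x_i^2)\le CL(h_\omega)^{1/N}$. Every monomial of $f^0$ is $x_ix^\alpha$ with $|\alpha|\le\omega$, and $\mathcal B_\omega$ is bounded. So $|L(f^0)|\le CL(h_\omega)^{1/(2N)}$, and Lemma 2.1(i) applies.

(c) *The lower bound.* If $N=d$, it follows from (a), with any nonzero $e$. Let $N>d$, and choose $0\ne\phi\in\Phi_{N-1}$. Since $\phi_1(q)>0$, some variable $x_a$ occurring in $q$ has $\phi_1(x_a^2)>0$. Put $e_i=\phi_1(x_ax_i)$.

For a polynomial $g(x,v)$, substitute $v_k=(1-\sum_{j\in C^k}x_j^2)^{1/2}$. Let $g_j$ be the part of degree $j$ in the resulting Taylor series. Define $\psi(g)=\pm\phi_1(x_ag_1)$, with the sign chosen so that $\psi(f^0)<0$.

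Let $G$ denote integration against the standard Gaussian measure in $(x,v)$. For $0<r\le1$ and $T_j=T^{3^j}$, define

$$\Lambda_r(g)=\sum_{j=0}^{N-1}T_jr^{2j}\phi_j(g_{2j})+r\psi(g)+T_Nr^{2N}G(g).\tag{12}$$

We claim that, for a large $T$ independent of $r$, we have $\Lambda_r(u^2)\ge0$ for every $u$ of degree at most $\omega$ in one clique. Put

$$b_j=r^j\phi_j(u_j^2)^{1/2}\quad(j<N),\qquad b_N=r^NG(u^2)^{1/2}.$$

Consider a cross term $\phi_j(u_iu_{i'})$ with $i<j<i'=2j-i$. By Lemma 4.1(ii), this bilinear expression vanishes when $\phi_i(u_i^2)=0$. If $i'<N$, it also vanishes when $\phi_{i'}(u_{i'}^2)=0$. All spaces involved are finite dimensional, and $G(u^2)^{1/2}$ is a norm. Hence

$$r^{2j}|\phi_j(u_iu_{i'})|\le Cb_ib_{\min\{i',N\}}.$$

Likewise, $r|\psi(u^2)|=2r|u_0\phi_1(x_au_1)|\le Cb_0b_1$. With $C$ independent of $T$, $r$ and $u$, it follows that

$$\Lambda_r(u^2)\ge\sum_{j=0}^NT_jb_j^2-Cb_0b_1-C\sum_{0\le i<j<l\le N}T_jb_ib_l.$$

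As $T\to\infty$, both $(T_0T_1)^{-1/2}$ and the ratios $T_j(T_iT_l)^{-1/2}$ tend to zero. The diagonal terms therefore dominate, which proves the claim.

After the substitution, the sphere constraints vanish and every homogeneous part of $h_\omega$ lies in $\sum_kP^k$. Hence, as $r\to0$,

$$\Lambda_r(h_\omega)=T_Nr^{2N}G(h_\omega),\qquad\Lambda_r(f^0)=r\psi(f^0)+O(r^2),\qquad\Lambda_r(1)\to T_0\phi_0(1)>0.$$

Apply Lemma 2.1(ii) to $L_r=\Lambda_r/\Lambda_r(1)$. □

**Remark 4.1.** The lower bound does not use the particular weights $\sum_\alpha x^{2\alpha}$ in $h_\omega$. It holds for any other fixed SOS weights in the variables of the respective cliques.

### 4.2 The dense hierarchy and the topological degree

When $n(d-1)=2\kappa$ is even, let

$$\Pi=\#\{\alpha\in\{0,\dots,d-1\}^n\mid|\alpha|=\kappa\}.$$

Arnold [2] showed that this Petrovskii number bounds the absolute value of the topological degree of a map $p:\mathbb R^n\to\mathbb R^n$ given by forms of degree $d$ with an isolated zero. Khovanskii [12] showed that the bound is sharp, and system (13) below follows his use of products of linear forms.

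Positive functionals on Gorenstein algebras, which appear in the next proof, were studied by Blekherman [3, 4]. For $d=2$, the example is a variant of Grigoriev's knapsack system [10].

**Theorem 4.2.** *Consider dense systems of real forms of degree $d\ge2$ with no nonzero common real zero.*

*(i) All such systems in $n$ variables have $N=d$ if and only if $n\le2$ or $(n,d)=(3,2)$.*

*(ii) Let $n\ge3$, and let $p=(p^1,\dots,p^n)$ have no nonzero complex zero. Then $N\le\lfloor n(d-1)/2\rfloor+1$. If $n(d-1)=2\kappa$, equality holds if and only if the topological degree of $p$ is $\pm\Pi$. This is the case for*

$$p^i=\prod_{a=0}^{d-1}(x_i-ax_n)\ \ (i<n),\qquad p^n=\prod_{a=0}^{d-1}\Big(\sum_{i<n}x_i-\big(\kappa-a+\tfrac12\big)x_n\Big).\tag{13}$$

*Proof.* (i) By Hilbert's theorem, the listed cases are exactly those in which every nonnegative form of degree $2d$ is an SOS. In these cases, the positive definite form $\sum_i(p^i)^2$ is interior to the SOS cone, so $\Phi_d=\{0\}$.

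In all other cases, some positive definite form $\sum_i(p^i)^2$ lies on the boundary of the closed SOS cone. By the Cauchy–Schwarz inequality, a nonzero supporting functional there belongs to $\Phi_d$.

(ii) The algebra $E=\mathbb R[x]/(p)$ has Hilbert series $(1+t+\dots+t^{d-1})^n$. Thus $E_{2s}=0$ for $2s>n(d-1)$, which gives the bound on $N$.

Let $n(d-1)=2\kappa$. Then $\kappa\ge d$, $\dim E_{2\kappa}=1$ and $\dim E_\kappa=\Pi$. Let $\phi$ be a nonzero functional on $E$ supported in degree $2\kappa$.

The Eisenbud–Levine–Khimshiashvili theorem [9] states that the form $(u,u')\mapsto\phi(uu')$ on $E$ is nondegenerate and that its signature is, up to sign, the topological degree of $p$. The summands $E_j\oplus E_{2\kappa-j}$ with $j<\kappa$ have signature zero. So the degree is $\pm\Pi$ exactly when the form on $E_\kappa$ is definite. By nondegeneracy, this is equivalent to $\Phi_\kappa\ne\{0\}$, that is, to $N=\kappa+1$.

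It remains to treat (13). Its first $n-1$ forms vanish exactly on the lines through the points $(\alpha,1)$, $\alpha\in\{0,\dots,d-1\}^{n-1}$. The form $p^n$ is nonzero at these points, so there is no nonzero complex zero.

By Euler's identity, the Jacobian determinant at $(\alpha,1)$ is $d\,p^n\prod_{i<n}\partial_ip^i$. This determinant is a form of even degree, and each line contains two preimages of $\{(0,\dots,0,\pm1)\}$. Averaging over these two regular values, we find that the degree is, up to sign,

$$\sum_\alpha(-1)^{|\alpha|}\operatorname{sign}p^n(\alpha,1).$$

The summand equals $(-1)^{|\alpha|}$ if $|\alpha|>\kappa$, and $(-1)^{|\alpha|+d}$ if $|\alpha|\le\kappa-d$. These terms cancel under $\alpha_i\mapsto d-1-\alpha_i$. The remaining terms have $\kappa-d<|\alpha|\le\kappa$. There are $\Pi$ of them, and each equals $(-1)^{\kappa+1}$. □

**Example 4.1.** For $n=d=3$, system (13) has $N=4$. The corresponding POP (11) has corank three and $\ell=3$. For a generic linear objective, the penalty error is of order $\lambda^{-1/5}$, while the Lagrangian-SDP error is of order $\lambda^{-1/7}$ for every $\omega\ge4$. Thus the rank condition in Theorem 3.1 is sharp.

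### 4.3 The cost of exploiting sparsity

Sparse relaxations can fail to be tight where dense ones are tight [15]. In the following examples, both hierarchies converge to $\zeta^*$ in $\lambda$ at a finite order, but their exponents stay far apart.

**Theorem 4.3.** *There are POPs (11) with $d=2$ and $f^0=x_1$, satisfying Conditions (A) and (C), with the following parameters.*

*(i) For every $\nu\ge2$: $n=4\nu+3$, cliques of five variables, and $N=2^{\nu-1}$.*

*(ii) For every $N_0$: $n=9$, two cliques, and $N>N_0$.*

*In both families, the dense formulation has error $\asymp\lambda^{-1/3}$ at every order $\omega\ge2$. The sparse formulation has error at least $c\lambda^{-1/(2N-1)}$ for large $\lambda$ at every order, and this is the exact rate for $\omega\ge N$.*

*Proof.* We take $q=x_1^2$ in both families. This choice also works in the dense formulation, by averaging the $q_k$. By Theorem 4.1, it suffices to verify the conditions and compute the refutation orders. By Lemma 4.1(iii), an element of $\Phi_s$ is zero as soon as it vanishes on $x_1^{2s}$.

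(i) Besides $x_1$, use complex variables $z_{-\nu},\dots,z_\nu$, each standing for two real variables. For $1\le j\le\nu$ and each sign, take the clique $\{x_1,z_{\pm(j-1)},z_{\pm j}\}$ with the equations

$$x_1z_{\pm j}=z_{\pm(j-1)}^2,\qquad|z_{\pm j}|^2=|z_{\pm(j-1)}|^2=x_1^2.$$

In the two end cliques, add $x_1z_{\pm\nu}=\pm x_1^2$. The cliques form a path, so Condition (A) holds.

In each clique, $3x_1^2$ is congruent to the squared norm. Put $M=2^\nu$. A real solution with $x_1\ne0$ would have $(z_0/x_1)^M$ equal to both $1$ and $-1$. So Condition (C) holds.

Let $\phi\in\Phi_{M/2}$, extended complex linearly. The equations give

$$\phi(z_0^M)=\phi(x_1^{M/2}z_{\pm1}^{M/2})=\dots=\phi(x_1^{M-1}z_{\pm\nu})=\pm\phi(x_1^M).$$

Hence $\phi=0$ and $N\le M/2$.

Conversely, let $\mu_\pm$ be the uniform probability measure on the points with $x_1=1$ and $z_{\pm j}=\xi^{2^j}$ $(0\le j\le\nu)$, where $\xi^M=\pm1$. Each measure satisfies the equations on its half of the path. The halves share only $x_1$ and $z_0$. For $a+b<M$, both measures integrate $z_0^a\bar z_0^b$ to $1$ if $a=b$, and to $0$ otherwise. They therefore define a nonzero element of $\Phi_s$ for $2\le s<M/2$. Thus $N=M/2$.

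In the dense formulation, let $\phi\in\Phi_2$ and $D_j=\phi(x_1^2|z_j-z_{-j}|^2)$. Then $D_0=0$, and

$$D_{j+1}=\phi\big(|z_j-z_{-j}|^2|z_j+z_{-j}|^2\big)=4D_j-\phi(|z_j-z_{-j}|^4)\le4D_j.$$

So $4\phi(x_1^4)=D_\nu=0$, and the dense refutation order is $2$.

(ii) Let $0<\delta<\frac12$. The two cliques share $x_1,a,b$ and carry, respectively, the equations

$$a^2+b^2+u_1^2=x_1^2,\qquad x_1a=\delta x_1^2+u_2^2,\qquad x_1b=\delta x_1^2+u_3^2,$$

$$a^2+b^2+u_4^2=x_1^2,\qquad(a+y)(b+y)=0,\qquad x_1y=u_5^2.$$

Modulo the respective ideals, $2Tx_1^2$ is congruent to

$$T(x_1^2+a^2+b^2+u_1^2)+u_2^2+u_3^2+2\delta x_1^2-x_1(a+b)$$

and to

$$T(x_1^2+a^2+b^2+u_4^2)+(a+y)(b+y)+u_5^2-x_1y.$$

Both forms are positive definite for large $T$. Modulo all the equations,

$$0\equiv x_1^2(a+y)(b+y)\equiv(\delta x_1^2+u_2^2+u_5^2)(\delta x_1^2+u_3^2+u_5^2).$$

The last product is $\delta^2x_1^4$ plus an SOS. Hence Condition (C) holds and the dense refutation order is $2$.

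Now set $x_1=1$. The real solution sets of the two cliques project onto the subsets

$$S_\delta=\{a\ge\delta,\ b\ge\delta\},\qquad S'=\{\min(a,b)\le0\}$$

of the closed unit disc. Fix $s\ge2$. We claim that, for small $\delta$, these sets carry finitely supported probability measures with equal moments up to degree $2s$. The argument is the classical obstruction to separating semialgebraic sets by polynomials; compare [7, Section 2.7].

If the claim fails, then for a sequence $\delta\to0$ there are polynomials of degree at most $2s$ that are positive on $S_\delta$ and negative on $S'$. Normalize them and pass to a limit $g\ne0$. Within the disc, $g\ge0$ on the open positive quadrant and $g\le0$ elsewhere.

Write $g=b^jg_1$ with $g_1(a,0)\not\equiv0$. The signs near a general point $(a,0)$ with $a>0$ force $j$ to be odd. Those near a general point with $a<0$ force $j$ to be even. This contradiction proves the claim.

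Lifting the two measures to the solution sets of their cliques gives a nonzero element of $\Phi_s$. So $N>s$ for small $\delta$. □

## 5 Concluding remarks

For a finite feasible region, a high enough order gives the dense Lagrangian-SDP relaxation the worst-case rate of the penalty function when the corank is at most two. From corank three on, there are problems for which no order does so.

For the homogeneous systems of Section 4, the order needed to exclude spurious solutions also fixes the rate in $\lambda$ at all higher orders. In Theorem 4.3(i), accuracy $\varepsilon$ requires a multiplier of order $\varepsilon^{-3}$ in the dense formulation and at least of order $\varepsilon^{-(2^\nu-1)}$ in the sparse one.

All estimates here are for a fixed order, and we have not determined how their constants depend on $\omega$. Theorem 3.1 compares the rates for the worst objective and gives no explicit bound on the order required. We have also not determined the exact exponent for nonhomogeneous singularities of corank three or more.

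## References

[1] N. Arima, S. Kim, M. Kojima and K. C. Toh. Lagrangian-conic relaxations, Part II: Applications to polynomial optimization problems. Research Report B-476, Tokyo Institute of Technology (2014).

[2] V. I. Arnold. Index of a singular point of a vector field, the Petrovskii–Oleinik inequality, and mixed Hodge structures. *Funct. Anal. Appl.*, 12 (1978).

[3] G. Blekherman. Nonnegative polynomials and sums of squares. *J. Amer. Math. Soc.*, 25, 617–635 (2012).

[4] G. Blekherman. Positive Gorenstein ideals. *Proc. Amer. Math. Soc.*, 143, 69–86 (2015).

[5] G. Blekherman, F. Rincón, R. Sinn, C. Vinzant and J. Yu. Moments, sums of squares, and tropicalization. arXiv:2203.06291 (2022).

[6] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026).

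[7] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin (1998).

[8] J. Bochnak and J.-J. Risler. Le théorème des zéros pour les variétés analytiques réelles de dimension 2. *Ann. Sci. École Norm. Sup.*, 8 (1975).

[9] D. Eisenbud and H. I. Levine. An algebraic formula for the degree of a $C^\infty$ map germ. *Ann. of Math.*, 106, 19–44 (1977).

[10] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10, 139–154 (2001).

[11] D. Grimm, T. Netzer and M. Schweighofer. A note on the representation of positive polynomials with structured sparsity. *Arch. Math.*, 89, 399–403 (2007).

[12] A. G. Khovanskii. Index of a polynomial vector field. *Funct. Anal. Appl.*, 13, 38–45 (1979).

[13] J. B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. *SIAM J. Optim.*, 17, 822–843 (2006).

[14] J. Nie. Polynomial optimization with real varieties. *SIAM J. Optim.*, 23, 1634–1646 (2013).

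[15] J. Nie, Z. Qu, X. Tang and L. Zhang. A characterization for tightness of the sparse moment-SOS hierarchy. arXiv:2406.06882 (2024).

[16] M. Nishijima, G. Li and B. F. Lourenço. Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013 (2026).

[17] B. Reznick. Forms derived from the arithmetic-geometric inequality. *Math. Ann.*, 283, 431–464 (1989).

[18] S. Sremac, H. J. Woerdeman and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. *SIAM J. Optim.*, 31 (2021).

[19] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10, 1228–1248 (2000).
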